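\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\av}{\overline{\lambda}}
\newcommand{\VNT}{V^{\mathrm{NT}}}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1:}\ }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Optimal dividends under a cascade of climate tipping points:\\ worst-case decay rates and a critical safety loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Albrecher, Azcue and Muler found in numerical examples that a climate tipping point raises the optimal expected discounted dividends of a catastrophe insurer, if the premium is adjusted at once with an unchanged safety loading $\eta$. We study the worst case in their shot-noise model with several tipping points, each of which makes catastrophes or claims stochastically worse. The baseline and the decay rate of the claim intensity stay fixed, and the initial intensity is at most its long-run mean. For $\eta<1$, the fraction of the value that is guaranteed under $n$ tipping points is $(4\eta/(1+\eta)^2)^n$, and the fraction guaranteed when expected claims grow by a total factor of at most $G$ is $G^{1-1/\eta}$. Both formulas are exact up to a factor that depends only on $\eta$. For $\eta\ge1$, a fixed positive fraction remains, however many tipping points occur. The lower bound needs only finite means and holds for every discount rate and initial surplus. The matching examples can be built on any initial portfolio. They use Erlang waiting times and a small discount rate.
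\end{abstract}

\section{Introduction}

The climate system has many components that may change irreversibly, and the crossing of one threshold may be followed by others, see Lenton et al.\ \cite{Lenton}. An insurer of natural catastrophes (NatCat) may therefore have to reprice its portfolio repeatedly. If each repricing is immediate and keeps the safety loading, then the expected profit grows with the risk, and one might expect that shareholders have little to fear.

Albrecher, Azcue and Muler \cite{AAM25} examined this question with the dividend criterion of de Finetti \cite{deF}. They added a tipping point to the shot-noise Cox model of \cite{AAM24}, characterized the optimal value function and approximated it numerically. In each of their four examples the tipping point increases the value. They note that their method extends to several tipping points, and they ask whether the favourable conclusion persists in more general settings.

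In this paper we determine how much of that conclusion can hold in general. We consider a \emph{cascade} of $n$ tipping points, where the $i$th one worsens the catastrophes or the claims and multiplies the expected claims by $g_i\ge1$. Let $V$ and $\VNT$ be the optimal values with and without the cascade, and let $\eta$ be the safety loading. The answer is governed by the function
\begin{equation}\label{h}
h(g)=\frac{\eta g^2}{(1+\eta)g-1},\qquad g\ge1 .
\end{equation}
If the initial claim intensity does not exceed its long-run mean, then
\[
V\ \ge\ c(\eta)\prod_{i=1}^n\min\{1,h(g_i)\}\ \VNT ,
\]
where $c(\eta)>0$ does not depend on $n$ or on any other feature of the model. Conversely, every portfolio admits cascades for which $V/\VNT$ is at most $\prod_i h(g_i)+\varepsilon$ at small discount rates. It follows that $\eta=1$ is a critical loading. Below it, fairly priced tipping points can destroy an arbitrarily large share of the value, and we obtain the exact rate at which they can do so. From $\eta=1$ on, a fixed share always remains. The loadings used in \cite{AAM25} are $0.2$ and $0.07$.

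The threshold has a simple explanation. Suppose that expected claims rise by a small fraction $\delta$, through events that are far larger than the present surplus. The profit rate then rises by the fraction $\delta$, while the new events cause ruin with probability close to $\delta/\eta$. Once the survivors have outgrown these events, the next tipping point can repeat the effect on a larger scale. The main work is to show that no other choice of distributions and times does essentially more harm.

Ruin under worsening claims was studied by Kortschak, Loisel and Ribereau \cite{KLR}, who derive asymptotic ruin probabilities for two specific trends. Nyrhinen \cite{Nyr} treats a growing volume of business, and Zhou, Sakhanenko and Guo \cite{ZSG} give exponential bounds for non-homogeneous risk models. Klinge and Schmeck \cite{KS} show that clustering of claims can slow the decay of the ruin probability although the expected claims are unchanged. These works concern ruin probabilities, and we know of no earlier worst-case bound for the dividend value under a sequence of deteriorations.

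Several of our tools are borrowed. Termwise comparison of Pollaczek--Khinchine series is classical, see \cite[Ch.~IV]{AsAl}. Charging all claims of a catastrophe at its arrival is the device of Albrecher and Asmussen \cite{AA06}. Replacing the smaller claims by their mean, as in our examples, is the reduced-load idea of queueing theory \cite{AMN}. We also use the Harris--FKG inequality for Poisson processes \cite{LP}.

Section \ref{aux} treats an auxiliary ruin problem with compound Poisson claims, and Section \ref{model} defines the shot-noise model. The lower bound is stated in Section \ref{lower}. Section \ref{sharp} gives the matching examples and the critical loading. Section \ref{num} evaluates the results for the portfolios of \cite{AAM25}, and Section \ref{concl} concludes. The proofs are collected in the Appendix.

\section{An auxiliary ruin problem}\label{aux}

Fix times $0=t_0<t_1<\dots<t_n<t_{n+1}=\infty$. Consider a surplus process that starts at $x\ge0$ and evolves on $[t_i,t_{i+1})$ as a Cram\'er--Lundberg process with premium rate $p_i$, in which claims larger than $y\ge0$ arrive at the finite rate $\nu_i(y)$. The expected claims per unit of time are $z_i=\int_0^\infty\nu_i(y)\,dy$. Assume that
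\begin{equation}\label{mono}
\nu_0\le\nu_1\le\dots\le\nu_n,\qquad p_0\le p_1\le\dots\le p_n,\qquad 0<z_i<p_i .
\end{equation}
Let $\varphi_i(y)$ be the survival probability from surplus $y$ when regime $i$ lasts forever. Recall that $\varphi_i(0)=1-z_i/p_i$.

\begin{proposition}\label{product}
Under \eqref{mono}, the probability that ruin never occurs is at least
\[
\varphi_0(x)\prod_{i=1}^n r_i,\qquad\text{where}\quad r_i=\frac{p_i-z_i}{p_i-z_{i-1}} .
\]
\end{proposition}

From now on $p_i=(1+\eta)z_i$ with $\eta>0$, and we write
\[
\rho=\frac{\eta}{1+\eta},\qquad g_i=\frac{z_i}{z_{i-1}}=\frac{p_i}{p_{i-1}} .
\]
The expected profit rate in regime $i$ is then $\rho p_i$, and
\begin{equation}\label{gr}
g_ir_i=h(g_i).
\end{equation}
So $h(g_i)$ combines the gain in the profit rate with the largest possible loss in the survival probability.

In the shot-noise model we will have to divert part of the premium to cover delayed claims. The next lemma shows that this can be done at a cost that does not depend on $n$. Put
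\begin{equation}\label{ab}
a=\rho/2,\qquad b=\rho^3/4 .
\end{equation}

\begin{lemma}\label{cut}
Assume \eqref{mono} and $x=0$. Let either $w_i=(p_i/p_n)^a$ for all $i$, or $w_i=(p_0/p_i)^a$ for all $i$. Then
\begin{equation}\label{wsum}
\sum_{i=1}^n w_i\,\frac{p_i-p_{i-1}}{p_i}\le\frac1a .
\end{equation}
If the premium rates are cut to $p_i(1-bw_i)$, the survival probability is still at least $\frac{\rho}{4}\prod_{i=1}^nr_i$, where $r_i=h(g_i)/g_i$.
\end{lemma}

\section{A shot-noise risk model with a cascade of tipping points}\label{model}

Fix a baseline intensity $\ul>0$ and a decay rate $d>0$. As in all examples of \cite{AAM25}, these two parameters do not change. Regime $i\in\{0,\dots,n\}$ consists of a catastrophe rate $\beta_i\ge0$, a shot size distribution $F_{Y,i}$ and a claim size distribution $F_{U,i}$. Both distributions live on $(0,\infty)$ and have finite means, and $m_i$ denotes the mean claim size. We number the regimes forward in time and require each change to be a deterioration.

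\medskip
\noindent\textbf{Assumption (A1):} For every $y\ge0$, the quantities $\beta_i(1-F_{Y,i}(y))$ and $1-F_{U,i}(y)$ are non-decreasing in $i$.
\medskip

The tipping times $0<\omega_1<\dots<\omega_n<\infty$ may have any joint distribution. They are exogenous, that is, independent of the randomness that drives catastrophes and claims. Regime $i$ is in force on $[\omega_i,\omega_{i+1})$, where $\omega_0=0$ and $\omega_{n+1}=\infty$. A \emph{cascade} is a sequence of regimes satisfying (A1), together with such tipping times.

In regime $i$, catastrophes arrive at Poisson rate $\beta_i$ with independent shots of law $F_{Y,i}$. If $T_k$ and $Y_k$ are their times and shots, the claim intensity started at $\lambda\ge\ul$ is
\[
\lambda_t=\ul+(\lambda-\ul)e^{-dt}+\sum_{T_k\le t}Y_ke^{-d(t-T_k)} .
\]
Claims arrive as a Cox process with this intensity. A claim that arrives in regime $i$ has an independent size of law $F_{U,i}$. The long-run mean intensity, the expected claims and the premium rate of regime $i$ are
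\[
\av_i=\ul+\frac{\beta_i}{d}\int_0^\infty y\,dF_{Y,i}(y),\qquad z_i=m_i\av_i,\qquad p_i=(1+\eta)z_i .
\]
We define $\rho$, $r_i$ and the \emph{growth factors} $g_i$ as in Section \ref{aux}. Let $p(t)$ be the premium rate at time $t$, let $C(t)=\int_0^tp(u)\,du$, and let $S_t$ be the sum of the claims up to time $t$. The uncontrolled surplus and its ruin time are
\[
X_t=x+C(t)-S_t,\qquad \tau=\inf\{t:X_t<0\}.
\]

A dividend strategy is an adapted, non-decreasing, c\`adl\`ag process $L$ with $L_{0^-}=0$. It must satisfy $L_t\le X_t$ before $\tau^L=\inf\{t:X_t-L_{t^-}<0\}$, and it pays nothing at or after $\tau^L$. For a discount rate $q>0$, let
\begin{equation}\label{J}
J(L)=\E\int_{0^-}^{\infty}e^{-qt}\,dL_t=q\int_0^\infty e^{-qt}\,\E L_t\,dt,\qquad V(x,\lambda)=\sup_LJ(L).
\end{equation}
The insurer observes the surplus, the intensity and the regime. It may also have any further information on the tipping times, such as the Erlang phases in \cite{AAM25}. None of our results depends on this choice.

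We write $\VNT$ for the value function when regime $0$ lasts forever. In that model $L_t\le x+p_0t$, so that
\begin{equation}\label{NT}
x<\VNT(x,\lambda)\le x+p_0/q .
\end{equation}

\section{A lower bound for the optimal value function}\label{lower}

\begin{theorem}\label{thmlower}
Let $c(\eta)=\rho^{13}/(2\cdot10^5)$. For every cascade, all $q>0$ and $x\ge0$, and every $\lambda\in[\ul,\av_0]$,
\[
V(x,\lambda)-x\ \ge\ c(\eta)\,H\,\frac{p_0}{q},\qquad\text{where}\quad H=\prod_{i=1}^n\min\{1,h(g_i)\}.
\]
In particular, $V-x\ge c(\eta)H\,(\VNT-x)$ and $V\ge c(\eta)H\,\VNT$.

If $\lambda=\ul$, and either the claim size distribution never changes or all $\beta_i$ vanish, then $c(\eta)$ can be replaced by $\rho^2/e$.
\end{theorem}

The general constant is small and we have not tried to optimize it. What matters is that it is paid once, whatever the number of tipping points. The bound is earned by a strategy that needs no information on the climate: pay out $x$ at once, retain everything until time $1/q$, and then pay out the whole surplus.

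There are two situations in which a bound that is uniform over cascades holds at every loading. The first covers the type of deterioration in Examples 1 and 2 of \cite{AAM25}.

\begin{proposition}\label{safe}
(a) If only the catastrophe rate $\beta_i$ changes along the cascade, then $V(x,\lambda)\ge\rho\,\VNT(x,\lambda)$ for all $x\ge0$ and $\lambda\ge\ul$.

(b) For every cascade, $x>0$ and $\lambda\in[\ul,\av_0]$,
\[
V(x,\lambda)\ge\frac1e\left(\frac{x}{x+p_0/q}\right)^{1/(1+\eta)}\VNT(x,\lambda).
\]
\end{proposition}

For a fixed loading and $\lambda\le\av_0$, the ratio $V/\VNT$ can therefore approach zero only if the sizes of the events change and the initial surplus is small compared with the present value $p_0/q$ of the premiums.

\section{Worst-case cascades and the critical safety loading}\label{sharp}

For small discount rates, the value is determined by the final profit rate and the survival probability.

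\begin{lemma}\label{smallq}
For every cascade and all $x\ge0$, $\lambda\ge\ul$, we have
\[
\lim_{q\to0}qV(x,\lambda)=\rho p_n\,\PP(\tau=\infty).
\]
For $n=0$, that is, for $\VNT$, this limit is positive.
\end{lemma}

\begin{theorem}\label{thmupper}
Fix any $\eta,\ul,d>0$, any regime $0$, and any $x\ge0$ and $\lambda\ge\ul$. Given $g_1,\dots,g_n>1$ and $\varepsilon>0$, there is a cascade with these growth factors such that
\[
\lim_{q\to0}\frac{V(x,\lambda)}{\VNT(x,\lambda)}\le\prod_{i=1}^nh(g_i)+\varepsilon .
\]
The waiting times between tipping points can be taken independent and Erlang distributed, of any prescribed order and with suitable rates. One can arrange that only the catastrophes change, or that only the claim size distribution changes.
\end{theorem}

The proof bounds the dividends path by path, so the loss would remain even for an insurer who knew the whole future. In the compound Poisson model, Proposition \ref{product} and Lemma \ref{smallq} show that these examples are exactly extremal.

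\begin{corollary}\label{exact}
Fix a regime $0$ with $\beta_0=0$, a surplus $x\ge0$ and $g_1,\dots,g_n>1$. The infimum of $\lim_{q\to0}V(x,\ul)/\VNT(x,\ul)$ over all cascades without catastrophes that have these growth factors equals $\prod_{i=1}^nh(g_i)$.
\end{corollary}

Note that
\[
h(g)-1=\frac{(g-1)(\eta g-1)}{(1+\eta)g-1}.
\]
So $h(g)<1$ exactly when $1<g<1/\eta$, and Theorems \ref{thmlower} and \ref{thmupper} match up to the factor $c(\eta)$ whenever all $g_i\le1/\eta$. For $\eta\ge1$, Corollary \ref{exact} proves a version of the favourable effect seen in \cite{AAM25}: in the compound Poisson model, every cascade with growth factors above one increases the value at a given surplus once $q$ is small enough.

We now take the worst case over all $\ul$, $d$, $q$, all $x\ge0$ and all $\lambda\in[\ul,\av_0]$. Let $\kappa_n(\eta)$ be the infimum of $V(x,\lambda)/\VNT(x,\lambda)$ over these parameters and over all cascades with $n$ tipping points. For $G>1$, let $\kappa^*_G(\eta)$ be the corresponding infimum over cascades of any length with $z_n\le Gz_0$. A change of the time unit shows that prescribing $q$ would not alter either quantity.

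\begin{theorem}\label{main}
If $0<\eta<1$, then for all $n\ge1$ and $G>1$,
\begin{gather*}
c(\eta)\left(\frac{4\eta}{(1+\eta)^2}\right)^n\le\kappa_n(\eta)\le\left(\frac{4\eta}{(1+\eta)^2}\right)^n,\\
c(\eta)\,G^{1-1/\eta}\le\kappa_G^*(\eta)\le G^{1-1/\eta}.
\end{gather*}
If $\eta\ge1$, then $\kappa_n(\eta)$ and $\kappa^*_G(\eta)$ lie in $[c(\eta),1]$ for all $n$ and $G$. Hence $\inf_n\kappa_n(\eta)>0$ if and only if $\eta\ge1$.
\end{theorem}

The restriction on the initial intensity cannot be dropped, and its effect can be quantified.

\begin{proposition}\label{elevated}
Let $\ell\ge1$, and allow all $\lambda\in[\ul,\ell\,\av_0]$ in the definitions of $\kappa_n$ and $\kappa_G^*$. If $\ell<1+\eta$, these quantities satisfy the bounds that Theorem \ref{main} gives for the loading $\eta'=(1+\eta)/\ell-1$. If $\ell\ge1+\eta$, they are all zero. The critical loading thus becomes $2\ell-1$.
\end{proposition}

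The examples of Theorem \ref{thmupper} add a new class of rare and large events at each tipping point. For small loadings, a falling Pareto index in the spirit of \cite{KLR} is already enough to destroy the value.

\begin{proposition}\label{pareto}
Let $\eta<e^{-2}$, $x\ge0$ and $\lambda=\ul=1$. The infimum of $V/\VNT$ over $q>0$ and over cascades without catastrophes in which $1-F_{U,i}(y)=(1+y)^{-1-\theta_i}$, with $\theta_0>\dots>\theta_n>0$, is zero.
\end{proposition}

\section{Numerical illustration}\label{num}

Theorem \ref{thmupper} applies to the initial portfolios of the four examples in \cite[Sec.~7]{AAM25}. In the table, $G$ is the ratio of the premium rates after and before the tipping point in the respective example. The last two columns give the limits of the upper bound in Theorem \ref{thmupper} when this growth occurs in one step and in many small steps.

\begin{center}
\begin{tabular}{lcccc}
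\hline
Example & $\eta$ & $G$ & $h(G)$ & $G^{1-1/\eta}$\\
\hline
1 and 3 & $0.20$ & $141/101$ & $0.577$ & $0.263$\\
2 & $0.07$ & $36/35$ & $0.736$ & $0.688$\\
4 & $0.20$ & $2.209$ & $0.591$ & $0.042$\\
\hline
\end{tabular}
\end{center}

For the portfolio of Example 2, a fully priced rise of the expected claims by less than $3\%$ can thus cost more than a quarter of the value. At $\eta=0.2$, the worst single step is $g=5/3$, with $h(g)=5/9$, and a gradual doubling of the expected claims can reduce the value to about $1/16$. These figures do not contradict the computations in \cite{AAM25}. They refer to the same initial portfolios and the same total premium increase, but to other deteriorations, other waiting times and small discount rates.

\section{Conclusion}\label{concl}

For an insurer who starts at or below the mean claim intensity, immediate repricing by the expected value principle guarantees a fixed share of the value against all cascades exactly when the safety loading is at least $100\%$. For smaller loadings, the guaranteed share decays geometrically in the number of tipping points and as a power of the growth in expected claims, and we have identified both rates. The upward potential found in \cite{AAM25} therefore depends on the form of the deterioration and cannot be inferred from fair pricing alone. We have not determined the best constant $c(\eta)$. Cascades that also change the decay rate or the baseline intensity remain to be studied.

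\appendix
\section{Appendices}

\subsection{Proofs of Section \ref{aux}}

\pf{Proof of Proposition \ref{product}} Identify $\nu_i$ with the measure $\nu_i(y)\,dy$ on $[0,\infty)$. The Pollaczek--Khinchine formula \cite[Ch.~IV]{AsAl} states that
\begin{equation}\label{PK}
\varphi_i(y)=\Big(1-\frac{z_i}{p_i}\Big)\sum_{k\ge0}p_i^{-k}\,\nu_i^{*k}([0,y]).
\end{equation}
Let $\widetilde\varphi_i$ be the survival probability for the claims of regime $i-1$ and the premium rate $p_i$. Replacing $\nu_i$ by $\nu_{i-1}$ in the series gives $\varphi_i\ge r_i\widetilde\varphi_i$. Since $p_i\ge p_{i-1}$, we also have $\widetilde\varphi_i\ge\varphi_{i-1}$.

Let $X$ be the surplus, $\tau$ its ruin time, and $\Phi_i$ the survival probability when only the first $i$ changes take place. The Markov property at $t_i$ yields
\[
\Phi_i=\E[\varphi_i(X_{t_i});\,\tau>t_i]\ge r_i\,\E[\varphi_{i-1}(X_{t_i});\,\tau>t_i]=r_i\Phi_{i-1}.
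\]
As $\Phi_0=\varphi_0(x)$, the result follows.\eop

\pf{Proof of Lemma \ref{cut}} The functions $v^{a-1}$ and $v^{-a-1}$ are decreasing. So the sum in \eqref{wsum} is at most $p_n^{-a}\int_0^{p_n}v^{a-1}dv$ in the first case and at most $p_0^a\int_{p_0}^\infty v^{-a-1}dv$ in the second. Both expressions equal $1/a$.

The reduced rates $p_i'=p_i(1-bw_i)$ are non-decreasing in $i$. This is clear in the second case and follows from $b(1+a)<1$ in the first. They exceed $z_i=(1-\rho)p_i$, because $bw_i\le\rho/4$. Hence Proposition \ref{product} applies, with factors $r_i'$ say. Writing $\delta_i=(p_i-p_{i-1})/p_i$, we have
\[
\frac1{r_i}=1+\frac{(1-\rho)\delta_i}{\rho},\qquad \frac1{r_i'}=1+\frac{(1-\rho)\delta_i}{\rho-bw_i},
\]
and so $1/r_i'-1/r_i\le2bw_i\delta_i/\rho^2=aw_i\delta_i$. Since $r_i\le1$, this gives $r_i/r_i'\le\exp(aw_i\delta_i)$. By \eqref{wsum}, $\prod r_i'\ge e^{-1}\prod r_i$. Finally, $1-z_0/p_0'\ge\rho-b\ge3\rho/4$, and $3/(4e)>1/4$.\eop

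\subsection{Proofs of Section \ref{lower}}\label{applower}

We condition on the tipping times and denote them by $t_1,\dots,t_n$. We choose the time unit so that $d=1$. The symbols $m(t)$ and $\av(t)$ refer to the regime in force at time $t$. If $\lambda\le\av_0$, then
\begin{equation}\label{mean}
\E\lambda_t=\ul+(\lambda-\ul)e^{-t}+\int_0^te^{-(t-u)}(\av(u)-\ul)\,du\le\av(t).
\end{equation}

\noindent\textbf{Cluster representation.} All claims can be generated by one marked Poisson process $\mathcal N$ with three kinds of points. Baseline claims arrive at rate $\ul$, and claims due to the initial excess arrive at rate $(\lambda-\ul)e^{-t}$. Each catastrophe is marked with its shot $Y$ and with a Poisson($Y$) number of claims, which follow after independent standard exponential delays. Every claim carries an independent uniform mark $\zeta$ and has size $F_{U,i}^{-1}(\zeta)$ if it arrives in regime $i$. By (A1), $F_{U,i}^{-1}(\zeta)$ is non-decreasing in $i$. The \emph{origin} of a claim is its arrival time for the first kind, time $0$ for the second, and the time of its catastrophe for the third.

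Call a function of $\mathcal N$ \emph{decreasing} if it cannot increase when a point is added. The Harris--FKG inequality \cite[Thm.~20.4]{LP} states that $\E[f_1f_2]\ge\E f_1\,\E f_2$ for bounded decreasing $f_1$ and $f_2$.

\medskip
\noindent\textbf{The batch process.} Fix $s\ge0$. Charge every claim with origin after $s$ at its origin, with the size it would have in the regime then in force. We call the resulting claims process the \emph{batch process started at $s$}. It is of the type considered in Section \ref{aux}, with
\[
\nu_i(y)=\ul\,(1-F_{U,i}(y))+\beta_i\int_0^\infty\psi_i(v,y)\,dF_{Y,i}(v).
\]
Here $\psi_i(v,y)$ is the probability that the sum of a Poisson($v$) number of claims of law $F_{U,i}$ exceeds $y$. It is non-negative and non-decreasing in $v$ and in $i$, so (A1) gives $\nu_{i-1}\le\nu_i$. Moreover, $\int_0^\infty\nu_i(y)\,dy=z_i$.

\medskip
We now study the functions
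\[
R(t)=\PP(\tau>t),\qquad M(t)=\E[X_t;\,\tau>t].
\]

\begin{lemma}\label{growth}
Let $\lambda\le\av_0$ and $0\le s\le t$. Then
\begin{align}
M(t)&\ge M(s)+\rho\int_s^tp(u)R(u)\,du,\label{M1}\\
M(t)&\ge M(s)\left(\frac{x+C(t)}{x+C(s)}\right)^{\rho}\qquad\text{if }x+C(s)>0.\label{M2}
\end{align}
If $x=0$ and $t>0$, then also
\begin{equation}\label{M3}
M(t)\ge\rho\,C(t)R(t),\qquad \PP\big(\tau>t,\ X_t\ge\rho\,C(t)/2\big)\ge\frac{M(t)}{2C(t)} .
\end{equation}
\end{lemma}

\pf{Proof} Since the surplus at ruin is negative,
\[
X_tI_{\{\tau>t\}}-X_sI_{\{\tau>s\}}\ge\int_{(s,t]}I_{\{\tau\ge u\}}\,dX_u .
\]
The right-hand side has expectation $\int_s^t\E[p(u)-m(u)\lambda_u;\,\tau>u]\,du$. Both $-\lambda_u$ and $I_{\{\tau>u\}}$ are decreasing. The Harris--FKG inequality, applied after truncating $\lambda_u$, and \eqref{mean} give
\[
m(u)\,\E[\lambda_u;\,\tau>u]\le m(u)\av(u)R(u)=(1-\rho)p(u)R(u).
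\]
This proves \eqref{M1}. Denote its right-hand side by $W(t)$. Then $W\le M\le(x+C)R$, so $W'\ge\rho\,C'W/(x+C)$ almost everywhere. Hence $W/(x+C)^\rho$ is non-decreasing, which gives \eqref{M2}.

The first inequality in \eqref{M3} follows from \eqref{M1}, as $R$ is non-increasing. It shows that paths with $X_t<\rho C(t)/2$ contribute at most $M(t)/2$ to $M(t)$. Since $X_t\le C(t)$, the second inequality follows.\eop

We treat short and long horizons separately. Put
\[
t_*=\rho^4/20,\qquad H(s,t)=\prod_{i:\,s<t_i\le t}\min\{1,h(g_i)\}.
\]

\begin{lemma}\label{short}
If $x=0$, $\lambda\le\av_0$ and $0<T\le t_*$, then $M(T)\ge\frac{\rho^3}{8}\,p_0\,T\,H(0,T)$.
\end{lemma}

\pf{Proof} The function $C(t)^\rho/t$ is continuous on $(0,T]$ and tends to infinity at $0$. Let $s$ be a point where it is minimal. By \eqref{M2}, $M(T)/T\ge M(s)/s$, so it suffices to bound $M(s)/s$. Let $k$ be the regime in force just before $s$. We have
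\begin{equation}\label{poly}
C(t)\ge C(s)(t/s)^{1/\rho}\quad\text{for }t\le s,\qquad\text{and}\qquad C(s)\ge\rho\,s\,p_k .
\end{equation}
The first inequality is the minimality of $s$. The second follows from it by comparing left derivatives at $s$.

Up to time $t\le s$, set aside the amount $A(t)=b\int_0^t(p(u)/p_k)^ap(u)\,du$. Jensen's inequality, \eqref{poly} and $\rho^{\rho/2}\ge e^{-1/(2e)}>4/5$ give
\[
A(t)\ge b\,C(t)\left(\frac{C(t)}{t\,p_k}\right)^a\ge b\,C(t)\big(\rho\,(t/s)^{1/\rho}\big)^a\ge\frac45\,b\,C(t)\sqrt{t/s}.
\]
Let $S'_t$ be the sum of the claims up to time $t$ that come from catastrophes after time $0$. The integral in \eqref{mean} is at most $t\,\av(t)$, so $\E S'_t$ has density at most $t\,p(t)$. By \eqref{poly}, $\sqrt{t/s}\le(C(t)/C(s))^a$. Therefore
\[
\E\int_0^s\frac{dS'_t}{A(t)}\le\frac{5s}{4b}\int_0^s\sqrt{t/s}\ \frac{dC(t)}{C(t)}\le\frac{5s}{4ab}=\frac{10s}{\rho^4}\le\frac12 .
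\]
With probability at least $1/2$, the integral on the left is at most $1$. Since $A$ is increasing, we then have $S'_t\le A(t)$ for all $t\le s$.

The other claims are independent of $S'$ and have a deterministic intensity that is at most $\av(t)$. By adding independent claims we raise it to $\av(t)$, and obtain the model of Section \ref{aux} with $\nu_i=\av_i(1-F_{U,i})$ for $0\le i\le k$. By Lemma \ref{cut}, the remaining premiums $C(t)-A(t)$ cover these claims for all $t\le s$ with probability at least $\frac\rho4\prod_{i\le k}r_i$. Thus $R(s)\ge\frac\rho8\prod_{i\le k}r_i$. Using \eqref{M3}, \eqref{poly} and \eqref{gr}, we conclude that
\[
\frac{M(s)}{s}\ge\rho^2p_kR(s)\ge\frac{\rho^3}{8}\,p_0\prod_{i=1}^kh(g_i)\ge\frac{\rho^3}{8}\,p_0\,H(0,T).
\]
\eop

For long horizons we use the batch process. It does not dominate the true claims, because a claim that is pending at a tipping time becomes larger. We restart the process at a time after which this backlog is small compared with the cumulative premiums.

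\begin{lemma}\label{long}
If $x=0$, $\lambda\le\av_0$ and $T\ge t_*$, then $p(T)R(T)\ge\frac{\rho^5}{384}\,M(t_*)\,H(t_*,T)$.
\end{lemma}

\pf{Proof} Put $K=24/\rho^4$ and $Q(t)=C(t)/C(t_*)$. Let $s$ be the supremum of all $t\in[t_*,T]$ such that
\begin{equation}\label{restart}
C(t)\le K\,p(t)\,Q(t)^\rho .
\end{equation}
This inequality holds at $t_*$. It also holds at $s$, because $C$ is continuous and $p$ is non-decreasing. Let $j$ and $k$ be the regimes in force at $s$ and $T$. Put $w(t)=(p_j/p(t))^a$ for $t\ge s$, and $w_i=(p_j/p_i)^a$ for $j\le i\le k$.

For $t\in(s,T]$, inequality \eqref{restart} fails, and in particular $C(t)\ge p(t)$. Also $C(t_*)\le t_*p_j\le p_j$. Hence $Q(t)\ge p(t)/p_j$, and the failure of \eqref{restart} gives
\begin{equation}\label{after}
C(t)\ge K\,p(t)/w(t)^2\qquad\text{for }s<t\le T .
\end{equation}
We define three decreasing events.

\smallskip
\noindent\emph{Surplus at time $s$.} Let $E_1=\{\tau>s,\ X_s\ge\rho C(s)/2\}$. By \eqref{M3}, \eqref{M2} and \eqref{restart},
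\[
\PP(E_1)\ge\frac{M(t_*)Q(s)^\rho}{2C(s)}\ge\frac{M(t_*)}{2Kp_j}.
\]

\noindent\emph{Backlog.} Let $B_j$ be the sum of $F_{U,j}^{-1}(\zeta)$ over the claims that originate by time $s$ and arrive after $s$. For $j<i\le k$, let $B_i$ be the sum of $F_{U,i}^{-1}(\zeta)-F_{U,i-1}^{-1}(\zeta)$ over the claims that originate before $t_i$ and arrive at or after $t_i$. Let $\widetilde S$ be the batch process started at $s$. Writing each claim size as a telescoping sum over regimes shows that
\begin{equation}\label{split}
S_t-S_s\le\widetilde S_t+\sum_{i=j}^lB_i\qquad\text{if $t\in(s,T]$ lies in regime $l$.}
\end{equation}
The expected number of claims pending at time $t$ is $\E\lambda_t-\ul\le\av(t)$. Hence $\E B_j\le z_j\le p_j$, and for $i>j$,
\[
\E B_i\le(m_i-m_{i-1})\av_i\le z_i-z_{i-1}\le p_i-p_{i-1}.
\]
By \eqref{wsum}, the sum $\sum_{i=j}^kB_iw_i/p_i$ has expectation at most $1+1/a\le3/\rho$. Let $E_2$ be the event that this sum is at most $6/\rho$. Then $\PP(E_2)\ge1/2$. Since $p_i/w_i$ is non-decreasing and $6/(\rho K)=b$, it follows from \eqref{after} that, on $E_2$ and for $t$ and $l$ as in \eqref{split},
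\[
\sum_{i=j}^lB_i\le\frac{6\,p(t)}{\rho\,w(t)}\le b\,w(t)\,C(t).
\]

\noindent\emph{New batches.} Let $E_3$ be the event that $\widetilde S_t\le\int_s^tp(u)(1-bw(u))\,du$ for all $t\in(s,T]$. By Lemma \ref{cut}, $\PP(E_3)\ge\frac\rho4\prod_{i=j+1}^kr_i$.

\smallskip
On $E_1\cap E_2\cap E_3$ we have, for every $t\in(s,T]$,
\[
X_t\ge\frac\rho2\,C(s)+b\int_s^tw(u)p(u)\,du-b\,w(t)\,C(t)\ge0,
\]
because $w$ is non-increasing and $bw\le\rho/2$. The Harris--FKG inequality now gives $R(T)\ge\PP(E_1)\PP(E_2)\PP(E_3)$. Multiplying by $p_k$ and using \eqref{gr}, we obtain
\[
p(T)R(T)\ge\frac{\rho\,M(t_*)}{16K}\prod_{i=j+1}^kh(g_i)\ge\frac{\rho^5}{384}\,M(t_*)\,H(t_*,T).
\]
\eop

\pf{Proof of Theorem \ref{thmlower}} Consider the process with initial surplus $0$. Lemma \ref{short} gives $M(t_*)\ge\rho^7p_0H(0,t_*)/160$. By Lemma \ref{long}, $p(t)R(t)\ge\rho^{12}p_0H/61440$ for all $t\ge t_*$. Together with Lemma \ref{short} and \eqref{M1}, this yields
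\begin{equation}\label{final}
M(T)\ge\frac{\rho^{13}}{61440}\,p_0\,H\,T\qquad\text{for all }T>0 .
\end{equation}
The strategy that pays $x$ at time $0$ and the whole surplus at time $1/q$ has value $x+e^{-1}M(1/q)$. Neither this strategy nor the bound depends on the tipping times, so we may average over them. Since $61440\,e<2\cdot10^5$, the first claim follows. The comparisons with $\VNT$ follow from \eqref{NT} and $c(\eta)H\le1$.

In the two special cases, the batch process started at $0$ dominates $S$. Proposition \ref{product}, applied to the changes up to time $t$, gives $R(t)\ge\rho\prod_{t_i\le t}r_i$. Hence $p(t)R(t)\ge\rho p_0H$, and \eqref{M1} gives $M(T)\ge\rho^2p_0HT$.\eop

\pf{Proof of Proposition \ref{safe}} (a) Using independent uniform variables, call a catastrophe in regime $i$ old with probability $\beta_0/\beta_i$. Let $\lambda^{\rm old}$ be the intensity obtained by omitting the other catastrophes, and call a claim at time $t$ old with probability $\lambda^{\rm old}_{t^-}/\lambda_{t^-}$. The old claims, the capital $x$ and the premium rate $p_0$ form a copy of the model without tipping points.

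The remaining claims and premiums form an independent account with initial surplus $0$. If each of its catastrophes is charged in full on arrival, this account becomes a time change of a Cram\'er--Lundberg process with loading $\eta$. So it stays non-negative forever with probability at least $\rho$.

Apply any strategy $L$ to the old account, and stop paying for good when either account becomes negative. This earns at least $\rho J(L)$. For almost every fixed value of the uniform variables it is a dividend strategy in the sense of Section \ref{model}. Hence $V\ge\rho J(L)$ by Fubini's theorem.

(b) Retain everything until time $1/q$ and then pay out the surplus. By \eqref{M2} with $s=0$, this earns at least $e^{-1}x^{1-\rho}(x+p_0/q)^\rho$. Now use \eqref{NT}.\eop

\subsection{Proofs of Section \ref{sharp}}

We return to a general decay rate $d$ and to random tipping times.

\pf{Proof of Lemma \ref{smallq}} We first show that, almost surely,
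\begin{equation}\label{lln}
\frac{S_t}{t}\to z_n,\qquad \frac1t\int_0^t\lambda_u\,du\to\av_n .
\end{equation}
Only finitely many claims originate by time $\omega_n$. For the others, the batch process gives an upper bound. Counting only the claims with delay at most $D$ and origin before $t-D$ gives a lower bound. The first limit follows from the strong law for compound Poisson processes on letting $D\to\infty$. The second follows in the same way.

Let $X^*_t=\sup_{u\le t\wedge\tau}X_u$. Every strategy satisfies $L_t\le X_t^*\le x+p_nt$, so \eqref{J} gives
\begin{equation}\label{Vbar}
V\le\overline V:=q\int_0^\infty e^{-qt}\,\E X^*_t\,dt .
\end{equation}
By \eqref{lln}, $X^*_t/t\to\rho p_nI_{\{\tau=\infty\}}$. Dominated convergence gives $q\overline V\to\rho p_n\PP(\tau=\infty)$.

Conversely, fix $0<\mu<\rho p_n$ and $T>0$. Pay nothing before $T$. Afterwards pay at rate $\mu$, until ruin or until the controlled surplus is zero. Then
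\[
qJ(L)\ge\mu e^{-qT}\,\PP(\tau=\infty,\ X_t>\mu t\text{ for all }t\ge T).
\]
Let $q\to0$, then $T\to\infty$, and then $\mu\to\rho p_n$.

Finally let $n=0$. With probability $e^{-(\lambda-\ul)/d}$, the initial excess causes no claim. Independently, the premiums cover the batch process forever with probability $\rho$. Hence $\PP(\tau=\infty)>0$.\eop

\pf{Proof of Theorem \ref{thmupper}} Let $\Phi_i$ be the survival probability when only the first $i$ tipping points occur. By Lemma \ref{smallq}, $\Phi_0>0$ and
\begin{equation}\label{ratio}
\lim_{q\to0}V/\VNT=g_1\cdots g_n\,\Phi_n/\Phi_0 .
\end{equation}
In view of \eqref{gr}, it suffices to prove the following step. Given the first $i-1$ tipping points and $\varepsilon'>0$, the $i$th one can be chosen so that $\Phi_i\le r_i\Phi_{i-1}+2\varepsilon'$.

Choose the Erlang rate of $\omega_i-\omega_{i-1}$ so small that $\PP(\tau>\omega_i)\le\Phi_{i-1}+\varepsilon'$. Put $\Delta=(g_i-1)z_{i-1}$. For large $N$, obtain regime $i$ from regime $i-1$ in one of two ways:
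\begin{itemize}
\item[(i)] add independent catastrophes with rate $\Delta/N$ and shots of size $dN/m_{i-1}$;
\item[(ii)] enlarge each claim by $N$, independently with probability $\Delta/(N\av_{i-1})$.
\end{itemize}
In both cases (A1) holds and $z_i=z_{i-1}+\Delta=g_iz_{i-1}$.

Let $X^N$ be the surplus in regime $i$, started from an arbitrary fixed surplus and intensity. We claim that, as $N\to\infty$, the finite-dimensional distributions of $(X^N_{Nt}/N)_{t\ge0}$ converge to those of
\[
Z_t=(p_i-z_{i-1})t-\pi_t,
\]
where $\pi$ is a Poisson process with rate $\Delta$. By \eqref{lln}, the claims already present in regime $i-1$ contribute $z_{i-1}t$ in the limit. In case (i), the new catastrophes form a Poisson process with rate $\Delta$ in rescaled time. One that occurs at time $N\sigma$, with $\sigma<t$, has by time $Nt$ produced a Poisson number of claims with mean $(N/m_{i-1})(1-e^{-dN(t-\sigma)})$. Their sum, divided by $N$, tends to $1$ in probability. In case (ii), the enlarged claims form a Cox process whose cumulative intensity at time $Nt$ tends to $\Delta t$, by \eqref{lln}. This proves the claim.

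For every finite set $F$ of times, the portmanteau theorem now gives
\[
\limsup_{N\to\infty}\PP(X^N_t\ge0\text{ for all }t)\le\PP(Z_t\ge0\text{ for all }t\in F).
\]
As $F$ increases to the positive rationals, the right-hand side decreases to the survival probability of $Z$, which is $1-\Delta/(p_i-z_{i-1})=r_i$. The law of the process up to $\omega_i$ does not depend on $N$. By the Markov property at $\omega_i$ and Fatou's lemma,
\[
\limsup_{N\to\infty}\Phi_i\le r_i\,\PP(\tau>\omega_i)\le r_i\Phi_{i-1}+\varepsilon'.
\]
A sufficiently large $N$ completes the step.\eop

\pf{Proof of Corollary \ref{exact}} Conditioning on the tipping times, Proposition \ref{product} gives $\Phi_n\ge\Phi_0\prod r_i$. The lower bound follows from \eqref{ratio} and \eqref{gr}. Construction (ii) gives the upper bound.\eop

\pf{Proof of Theorem \ref{main}} Let $\eta<1$. The function $h$ attains its minimum $4\eta/(1+\eta)^2<1$ at $g=2/(1+\eta)>1$. Theorems \ref{thmlower} and \ref{thmupper} then give the bounds on $\kappa_n$. Next,
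\[
\log h(g)=\log g-\log\Big(1+\frac{1-1/g}{\eta}\Big)\ge\log g-\frac{1-1/g}{\eta}\ge\Big(1-\frac1\eta\Big)\log g .
\]
Hence $H\ge G^{1-1/\eta}$ whenever $g_1\cdots g_n\le G$. Since $h(1)=1$ and $h'(1)=1-1/\eta$, we also have $h(G^{1/n})^n\to G^{1-1/\eta}$. This gives the bounds on $\kappa^*_G$.

If $\eta\ge1$, then $h\ge1$ and $H=1$. The upper bound follows from Theorem \ref{thmupper} on letting all $g_i\to1$.\eop

\pf{Proof of Proposition \ref{elevated}} Let $\ell<1+\eta$ and $\lambda\le\ell\,\av_0$. Multiply the baseline and all shots by $\ell$, and raise the initial intensity to $\ell\,\av_0$. This increases the intensity along every path, so it can only decrease $M(T)$. With unchanged premiums, the new model has loading $\eta'$ and the same growth factors, and it starts at its mean intensity. Applying \eqref{final} to it gives the lower bounds as before.

For the upper bounds, apply construction (ii) with loading $\eta'$ to a portfolio with constant intensity $\ell$ and no catastrophes. By the proofs of Lemma \ref{smallq} and Theorem \ref{thmupper}, we can fix $q>0$ and a strategy $L$ for the model without tipping points such that $\overline V/J(L)\le\prod h(g_i)+2\varepsilon$. Here $\overline V$ is given by \eqref{Vbar}, $h$ is computed with $\eta'$, and $L$ depends only on the surplus path.

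Keep the claim size distributions and the tipping times. Take the loading $\eta$, a decay rate $d\in(0,1)$, $\ul=1-d$, $\beta_i=d^2$, shots of size $1$ and initial intensity $\ell$. Then $\av_i=1$, and the premium rates are unchanged. As $d\to0$, we have $\E\int_0^T|\lambda_t-\ell|\,dt\to0$ for every $T$. So the new surplus process can be coupled with the previous one to agree on $[0,T]$ with probability tending to one, both with and without tipping points. Since $X_t^*$ and $L_t$ are bounded by $x+p_nt$, the quantities $\overline V$ and $J(L)$ converge to their previous values. The upper bounds follow as in Theorem \ref{main}.

Both infima are non-increasing in $\ell$, and their upper bounds tend to $0$ as $\ell\uparrow1+\eta$. This settles the case $\ell\ge1+\eta$.\eop

\pf{Proof of Proposition \ref{pareto}} The function $f(v)=v(\eta+e^{-v})$ has $f'(2)=\eta-e^{-2}<0$. Choose $g>1$ with $f(2)<f(2/g)$. Take $\theta_i=\theta_0g^{-i}$ and deterministic tipping times $t_{i+1}=e^{2/\theta_i}$. Then $z_i=1/\theta_i$, so all growth factors equal $g$. We fix $n$ and let $\theta_0\to0$.

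By \eqref{PK}, $\varphi_i$ is the distribution function of a sum that has $k$ terms with probability $\rho(1-\rho)^k$. Each term $\xi$ has tail $(1+y)^{-\theta_i}$, so $\theta_i\log(1+\xi)$ is standard exponential. A sum of $k$ terms lies between their maximum and $k$ times their maximum. Hence, if $\theta_i\log y\to v>0$,
\begin{equation}\label{par}
\varphi_i(y)\to\sum_{k\ge0}\rho(1-\rho)^k(1-e^{-v})^k=\frac{\eta}{\eta+e^{-v}} .
\end{equation}

Let $t=t_{i+1}$, and note that $t_i/t\to0$. We have $X_t\le x+(1+\eta)t/\theta_i$ and $\E X_t\ge\eta(t-t_i)/\theta_i$. All claim tails are at most $1/y$. So a claim above $t/\sqrt{\theta_i}$ occurs before time $t$ with probability at most $\sqrt{\theta_i}$, and the sum of the claims truncated at this level has variance at most $2t^2/\sqrt{\theta_i}$. By Chebyshev's inequality, $X_t\ge\eta t/(2\theta_i)$ with probability tending to one. Thus $\theta_i\log X_t\to2$ in probability.

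Now $\Phi_i=\E[\varphi_i(X_t);\tau>t]$ and $\Phi_{i+1}=\E[\varphi_{i+1}(X_t);\tau>t]$. By Proposition \ref{product}, $\PP(\tau>t)$ stays bounded away from zero. Therefore \eqref{par} gives
\[
g\,\frac{\Phi_{i+1}}{\Phi_i}\to g\,\frac{\eta+e^{-2}}{\eta+e^{-2/g}}=\frac{f(2)}{f(2/g)}<1 .
\]
The right-hand side of \eqref{ratio} thus tends to $(f(2)/f(2/g))^n$, and $n$ is arbitrary.\eop

\end{document}
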